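# On PAC Learning of Sup-Norm Smooth Functions Under Unknown Smoothly Generated Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider PAC learning, from noise-free samples, of a function $f:[0,1]^d\to[0,1]$ that is 1-Lipschitz in the sup norm. The input distribution is unknown. We assume only that it is the image of the uniform distribution on a cube, of any dimension, under a map that is 1-Lipschitz in the sup norms. We show that $d^{O(1/\epsilon)}$ samples suffice for mean absolute error $\epsilon$. We also show that $d^{\Omega(1/\epsilon)}$ are necessary when $d$ is large and $d^{-1/3}\le\epsilon\le c$, for an absolute constant $c>0$. The same bounds hold for estimating the distribution itself in the Wasserstein distance with sup-norm cost. Three further results complete the picture: (i) if the distribution is known, $2^{O(1/\epsilon)}\log d$ labels suffice; (ii) if the sup norm is replaced by any $\ell_p$ norm with $p<\infty$, and 2-Lipschitz maps are allowed, constant accuracy requires $\exp(\Omega(d^{1/(p+1)}))$ samples; and (iii) if local pseudorandom generators of linear stretch exist, no polynomial-time learner attains arbitrarily small constant error.

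## 1 Introduction

Research on learning a smooth function of $d$ variables has found two main ways around sample sizes exponential in $d$. One restricts the function, for example to a class that sigmoidal networks approximate well [3]. The other restricts the inputs to a set of low intrinsic dimension $m$, so that local rules need a sample exponential only in $m$ [16, 17]. Guarantees for Lipschitz generative models are likewise exponential in the latent dimension [22].

Rao and Protopopescu [21] asked how much smoothness alone can do when the input distribution is unknown. They measured smoothness by the modulus in the sup norm and proposed three local estimators as substitutes for sigmoidal networks. They left open tighter sample sizes, lower bounds, and the precise relation between smoothness and capacity. Some condition on the distribution is unavoidable. Every $[0,1]$-valued function on the vertices of the cube is 1-Lipschitz, so the uniform distribution on the vertices requires order $2^d$ samples.

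We show that it is enough for the distribution to be smooth in the same sense as the function. Call a distribution *$K$-smooth* if it is the image of uniform noise under a map that is $K$-Lipschitz in the sup norms, or a limit of such images. Neither the map nor the dimension of the noise is known, and that dimension may exceed $d$. For functions with concave modulus $\omega$, normalized by $\omega(1)=1$, we prove that the minimax error over $K$-smooth distributions is
$$\omega\Big(\min\Big\{1,\frac{K\log d}{\log n}\Big\}\Big)$$
up to absolute constants, for $K\ge1$, large $d$ and $2\le n\le e^{\sqrt d}$. At fixed accuracy and fixed $K$, the sample size is therefore polynomial in $d$, with no assumption of low intrinsic dimension, independence or sparsity. The choice of norm in [21] is essential: the conclusion fails for every finite $p$.

The closest earlier results concern particular measures. Austin [2] proved that sup-norm Lipschitz functions on a uniform cube are close to functions of boundedly many coordinates, in analogy with Friedgut's theorem [12]. Bizeul and Klartag [6] obtained sample sizes polynomial in $d$ for Euclidean Lipschitz functions under Gaussian and certain log-concave measures. On the discrete cube, related bounds are known for low degree [11], low sensitivity [14] and low total influence [15]. Covering numbers govern learning under a fixed distribution [4], but they do not suffice for a family of unknown distributions [10]; see also [13]. Our results quantify this gap: a known smooth distribution requires $O(\log d)$ labels at fixed accuracy, and an unknown one requires a power of $d$.

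To cover a family of distributions we must approximate all $d$ coordinates of the generating map at once, so each may fail only with probability about $1/d$. We do this by repeatedly correcting a Lipschitz approximation on smaller and smaller sets. Each correction uses a covering bound for functions of total influence $k\approx\epsilon^{-1}\log d$. A bound of the form $2^{O(k\log k)}$, as in [15], would not give a polynomial sample size, so we prove the bound $2^{O(k)}$ that we need.

Section 2 fixes notation, and Section 3 proves the covering results. Section 4 gives the sample sizes, the lower bounds and the computational limitation. Section 5 returns to neural networks.

## 2 Preliminaries

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, and $d\ge2$, $K\ge1$. Let $Q_d=[0,1]^d$, let $|x|$ be the sup norm, and let $U_m$ be the uniform distribution on $Q_m$. Write $\mathrm{Lip}_d$ for the class of 1-Lipschitz functions $Q_d\to[0,1]$.

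A *modulus* is a continuous concave function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. Note that $\omega(r)\ge r$ on $[0,1]$. The class $\mathcal F_\omega$ consists of all $f:Q_d\to[0,1]$ with $|f(x)-f(y)|\le\omega(|x-y|)$. The learner receives $(X_i,f(X_i))_{i\le n}$, with the $X_i$ iid according to $P$. The error of an estimate $g$ is
$$I(g)=\int|g-f|\,dP .$$

The Wasserstein distance is
$$W(P,P')=\inf E|X-X'|=\max_{\psi\in \mathrm{Lip}_d}\int\psi\,d(P-P'),$$
where the infimum is over couplings. Let $\mathcal P_K$ be the $W$-closure of the laws of $G(Z)$, where $m$ is arbitrary, $Z\sim U_m$, and $G:Q_m\to Q_d$ is $K$-Lipschitz. This class contains:

- product distributions whose marginal densities are at least $1/K$;
- outputs of feedforward networks of any width driven by uniform noise, with 1-Lipschitz activations, when the product over layers of the largest row $\ell_1$ norm is at most $K$;
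- weakly dependent random fields, on any graph, in the following sense.

Suppose that the conditional quantile function of each coordinate is $K_0$-Lipschitz in the quantile level and $\theta$-Lipschitz in the other coordinates, with $\theta<1$. Run the systematic-scan Gibbs sampler from a fixed point. By induction, its state is $K_0/(1-\theta)$-Lipschitz in the noise used so far. After $t$ sweeps it is within $\theta^t$ of a stationary copy driven by the same noise. Hence the field lies in $\mathcal P_K$ for $K\ge K_0/(1-\theta)$.

On $\Omega_N=\{-1,1\}^N$ with the uniform measure we use the Walsh expansion $g=\sum_S\hat g(S)\chi_S$; see [19]. Its part of degree above $t$ is $g^{>t}$. Put
$$D_ig(x)=\tfrac12\big(g(x)-g(x^{\oplus i})\big),\qquad \mathrm{Inf}(g)=\sum_i\|D_ig\|_1 .$$
If $|g|\le1$, then $\sum_S|S|\hat g(S)^2=\sum_i\|D_ig\|_2^2\le \mathrm{Inf}(g)$. On either kind of cube, $E_J$ averages out the coordinates outside $J$. We use Friedgut's argument in the following form.

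**Lemma 2.1** [12] *Let $|g|\le1$ and $J=\{i:\|D_ig\|_1>\tau\}$. Then $|J|\le \mathrm{Inf}(g)/\tau$, and for every $t\ge0$,*
$$\|g-E_Jg\|_2^2\le\|g^{>t}\|_2^2+2^t\tau^{1/3}\,\mathrm{Inf}(g).$$

**Proof:** The hypercontractive inequality states that $\sum_S2^{-|S|}\hat h(S)^2\le\|h\|_{3/2}^2$. With $h=D_ig$ it gives $\sum_{S\ni i,|S|\le t}\hat g(S)^2\le2^t\|D_ig\|_1^{4/3}$. Sum over $i\notin J$. □

## 3 Smoothness and Capacity: Covering Results

### 3.1 Rows and Columns

Let $g$ be a random function, with finitely many possible realizations, from a finite set with the uniform measure to $[-1,1]$. A *codebook of length $b$* is a set $\mathcal C$ of functions with $\log|\mathcal C|\le b$. Define
$$\Delta(g;b)=\min_{\mathcal C}E\min_{\varphi\in\mathcal C}\|g-\varphi\|_2^2,\qquad H_\ell(g)=\int_0^\infty\Delta(g;\ell e^u)\,du .$$
Optimal codewords can be taken with $|\varphi|\le1$. Since $\Delta\le1$ and $\Delta$ is nonincreasing in $b$,
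$$\sum_{v\ge0}\Delta(g;\ell e^{vh})\le1+H_\ell(g)/h\qquad(h>0).\tag{3.1}$$

The next lemma says that $H$ is nearly subadditive on product domains. Its second step uses the conditioning argument of [18, 20].

**Lemma 3.1** *Let $g$ be such a random function on $X\times Y$. Put $g_{\rm row}=g(x,\cdot)$ and $g_{\rm col}=g(\cdot,y)$, where $x,y$ are uniform and $g,x,y$ are independent. For positive integers $\ell,M,L$, let $A=(2ML)^{12}$ and $h=L\log A$. Then*
$$\int_0^M\Delta(g;2M\ell^2e^{h+u})\,du\le\Big(1+2\sqrt{\tfrac{1+\log M}{L}}\Big)^2\big(H_\ell(g_{\rm row})+H_\ell(g_{\rm col})+2h\big).$$

**Proof:** Write the last factor as $h\Sigma$, so that $\Sigma\ge2$. Let $\mathbf y=(y_1,y_2,\dots)$ be further independent uniform points of $Y$. Norms and inner products below are taken over all of $g,x,y,\mathbf y$, and $g$ also denotes the value $g(x,y)$.

*Step 1: columns.* For $0\le v<M$, let $\Lambda_v(y)$ list the codewords nearest to $g(\cdot,y)$ in optimal codebooks for $g_{\rm col}$ of lengths $\ell,\ell e^h,\dots,\ell e^{vh}$. It takes at most $\exp(2\ell e^{vh})$ values. Put $q_v=E[g\mid x,y,\Lambda_v(y)]$, with $q_v=0$ for $v<0$ and $q_v=g$ for $v\ge M$. By (3.1),
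$$\sum_{v\ge0}\|g-q_v\|^2\le1+H_\ell(g_{\rm col})/h.\tag{3.2}$$
The increments $c_v=q_v-q_{v-1}$ are orthogonal, with $|c_v|\le2$ and $\|c_v\|\le1$. Thus $\sum_{v<M}(v+1)\|c_v\|^2\le\sum_{v\ge-1}\|g-q_v\|^2\le\Sigma$. By Cauchy–Schwarz,
$$\sum_{v<M}\|c_v\|\le\sqrt{(1+\log M)\Sigma}.\tag{3.3}$$

*Step 2: rows.* Put $a_t=\ell A^t$ and $\eta=1/(4M^3L)$. Let $Z_{v,j}$ be $c_v(x,y_j)$ rounded toward zero to a multiple of $\eta$. Let $V_t$ consist of

- all $Z_{v,j}$ with $v<M$ and $j\le a_t$;
- the codewords nearest to $g(x,\cdot)$ in optimal codebooks for $g_{\rm row}$ of lengths $a_0,\dots,a_t$.

The entropy of $V_t$ is at most $a_tH_0$, where $H_0=2+M\log(4/\eta+1)$. Our choice of $A$ gives $H_0/(A-1)\le\eta^2/8$. Let $\mathsf E_t$ be conditional expectation given $(x,y,\mathbf y,V_t)$. These projections increase with $t$, and $\|g-\mathsf E_tg\|^2\le\Delta(g_{\rm row};a_t)$.

We claim that there is a function $\tilde c_{v,t}$ of $x,y,\mathbf y$ and $(Z_{v,j})_{j\le a_{t+1}}$ alone such that
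$$\|\mathsf E_tc_v-\tilde c_{v,t}\|^2\le\|(\mathsf E_{t+1}-\mathsf E_t)c_v\|^2+4\eta.\tag{3.4}$$
Drop the index $v$. By the chain rule for mutual information, some $j\in(a_t,a_{t+1}]$ satisfies
$$\mathbb I(V_t;Z_j\mid x,y,\mathbf y,Z_{<j})\le H_0/(A-1)\le\eta^2/8 .$$
Exchanging $y_j$ and $y$ preserves the distribution and leaves $V_t$ and $Z_{<j}$ unchanged. So the same bound holds with $Z_j$ replaced by the rounded value of $c(x,y)$. Put
$$\tilde c=E[c\mid x,y,\mathbf y,Z_{<j}],\qquad c'=E[c\mid x,y,\mathbf y,Z_{<j},V_t].$$
Pinsker's inequality and the rounding error give $\|c'-\tilde c\|\le2\eta$. With $\alpha=\mathsf E_tc$ we have $\langle\alpha,c'\rangle=\|\alpha\|^2$, and hence
$$\|\alpha-\tilde c\|^2=\|\tilde c\|^2-\|\alpha\|^2+2\langle\alpha,c'-\tilde c\rangle .$$
Since $\|\tilde c\|\le\|\mathsf E_{t+1}c\|$ and $\|\alpha\|\le1$, this proves (3.4).

*Step 3: combination.* By averaging and Jensen's inequality, some $\theta\in\{0,\dots,L-1\}$ satisfies
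$$\sum_{v<M}\Big(\sum_{u<M}\|(\mathsf E_{uL+\theta+1}-\mathsf E_{uL+\theta})c_v\|^2\Big)^{1/2}\le L^{-1/2}\sum_{v<M}\|c_v\|.\tag{3.5}$$
Set $\Pi_u=\mathsf E_{uL+\theta}$ for $0\le u<M$, with $\Pi_{-1}=0$ and $\Pi_u=\mathrm{Id}$ for $u\ge M$. Define
$$g_s=\sum_{u\ge0}(\Pi_u-\Pi_{u-1})q_{s-u}.$$
By orthogonality, $\|g-g_s\|^2=\sum_u\|(\Pi_u-\Pi_{u-1})(g-q_{s-u})\|^2$. Sum over $s$, separating the terms with $u>s$ from the others. By (3.1) and (3.2),
$$\sum_{s\ge0}\|g-g_s\|^2=\sum_{s\ge0}\|g-\Pi_sg\|^2+\sum_{v\ge0}\|g-q_v\|^2\le\Sigma .$$

For $s<M$ we have $g_s=\sum_{v\le s}\Pi_{s-v}c_v$. Put $\tilde g_s=\sum_{v\le s}\tilde c_{v,(s-v)L+\theta}$. Minkowski's inequality and (3.3)–(3.5) give
$$\Big(\sum_{s<M}\|g_s-\tilde g_s\|^2\Big)^{1/2}\le L^{-1/2}\sum_{v<M}\|c_v\|+M\sqrt{4\eta M}\le2\sqrt{\frac{(1+\log M)\Sigma}{L}} .$$
For fixed $\mathbf y$, the whole function $\tilde g_s$ on $X\times Y$ is determined by the lists $\Lambda_v(y_j)$ with $v\le s$ and $j\le\ell e^{(s-v+1)h}$. Therefore
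$$\Delta(g;2M\ell^2e^{(s+1)h})\le\|g-\tilde g_s\|^2 .$$
Sum over $s<M$, multiply by $h\ge1$, and use the monotonicity of $\Delta$. □

### 3.2 Functions of Bounded Total Influence

We now apply Lemma 3.1 recursively to random halves of the variables. Random partitions are used to lower the degree in the same way in [7, 15].

**Lemma 3.2** *For $0<\gamma<1$ there is $C_\gamma$ such that, for all $N$ and $k\ge1$, the functions $g:\Omega_N\to[-1,1]$ with $\mathrm{Inf}(g)\le k$ are covered by $\exp(e^{C_\gamma k}\log2N)$ balls of radius $\gamma$ in $L_2$.*

**Proof:** Let $\ell_N=\lceil\log2N\rceil$. For $k=1,2,4,\dots$, let $\mathcal G(k)$ consist of the random functions $g$, on any $\Omega_N$, with
$$|g|\le1,\qquad E\,\mathrm{Inf}(g)\le k,\qquad E\sum_S(1+1/k)^{|S|}\hat g(S)^2\le1 .$$
Let $F(k)$ be the supremum of $H_{\ell_N}(g)$ over $\mathcal G(k)$. We first show that $F(k)\le Ck$. Fix $g\in\mathcal G(k)$ and put $\lambda=1+\log k$.

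*Step 1: a crude bound.* For an integer $t\ge k$ we have $E\|g^{>t}\|_2^2\le2^{-t/k}$. When $\mathrm{Inf}(g)\le2^t$, take $J$ from Lemma 2.1 with $\tau=2^{-6t}$. Otherwise take $J=\emptyset$. Then $|J|\le2^{7t}$ and
$$E\|g-E_Jg\|_2^2\le2^{-t/k}+2k2^{-t}\le3\cdot2^{-t/k}.\tag{3.6}$$
Record $J$, and record the at most $2^{8t^2}$ coefficients of $E_Jg$ of degree at most $t$ to precision $2^{-5t^2}$. This gives $\Delta(g;\ell_Ne^{Ct^2})\le5\cdot2^{-t/k}$. Hence, for an integer $M=O(k^4)$,
$$\int_M^\infty\Delta(g;\ell_Ne^u)\,du\le1.\tag{3.7}$$
In particular $F(k)$ is finite.

*Step 2: removing $N$.* Take $t=\lceil k\log_23M\rceil=O(k\lambda)$, so that (3.6) is at most $1/M$. Enlarge $J$ to exactly $N'=\min(N,2^{7t})$ elements. Let $\sigma\in\Omega_N$ be uniform and independent of $g$. Let $g^\flat$ be $x\mapsto(E_Jg)(\sigma x)$, with the variables of $J$ renamed $1,\dots,N'$. Then $g^\flat\in\mathcal G(k)$. We claim that
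$$\Delta(g;e^{C\lambda}b\,\ell_N)\le\Delta(g^\flat;b)+3/M\qquad(b\ge1).\tag{3.8}$$

Truncate the words of an optimal codebook for $g^\flat$ to degree $t$. This adds at most $1/M$ to the error. Put $\tau=1/(8bkM^2)$. For each truncated word $\varphi$, let $T=\{i:\|D_i\varphi\|_2^2>\tau\}$, so that $|T|\le t/\tau$. With $\varphi'=\varphi-E_T\varphi$ we have
$$\|g^\flat-E_T\varphi\|_2^2\le\|g^\flat-\varphi\|_2^2+2\langle g^\flat,\varphi'\rangle .$$
Given $g$ and the signs attached to $T$, the inner product has mean zero. Changing the sign attached to $i\notin T$ changes it by at most $2\sqrt\tau\|D_ig^\flat\|_2$. By the bounded differences inequality it is subgaussian, given $g$, with variance parameter $\tau\,\mathrm{Inf}(g)$. Thus
$$2E\max_\varphi\langle g^\flat,\varphi'\rangle\le2\sqrt{2b\tau k}=1/M .$$
Restore the original names of the variables in $T$. This yields a codebook for $g(\sigma\,\cdot)$ of length $b+(t/\tau)\log N\le e^{C\lambda}b\,\ell_N$. Fixing the best $\sigma$ proves (3.8).

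*Step 3: recursion.* Let $k\ge2$, and split the $N'$ variables into two blocks by fair coins. With the split included in the randomness, the row and the column of $g^\flat$ belong to $\mathcal G(k/2)$. Indeed, the expected influence is halved, and a random block $B$ satisfies
$$E(1+2/k)^{|S\cap B|}=(1+1/k)^{|S|}.$$
A codebook for this mixture serves every split. So, with $\ell=\ell_{N'}=O(k\lambda)$, the average over splits of $H_\ell(g^\flat_{\rm row})+H_\ell(g^\flat_{\rm col})$ is at most $2F(k/2)$.

Take $L=\lceil\sqrt k(1+\log M)\rceil$ in Lemma 3.1, so that $h=O(\sqrt k\lambda^2)$. By (3.7) and (3.8),
$$H_{\ell_N}(g)\le C\lambda+\log(2M\ell^2e^h)+4+\int_0^M\Delta(g^\flat;2M\ell^2e^{h+u})\,du .$$
Consequently
$$F(k)\le2(1+2k^{-1/4})^2F(k/2)+C\sqrt k\lambda^2 .$$
Both $k^{-1/4}$ and $k^{-1/2}\lambda^2$ are summable over powers of two, so $F(k)\le Ck$.

*Step 4: covering.* Let $\mathcal S$ be a $\gamma$-separated subset of the class in the statement. Choose a power of two $k'\in[8k/\gamma^2,16k/\gamma^2)$. Let $\mathsf T$ be the noise operator with multipliers $(1+1/k')^{-|S|/2}$. Then $\|g-\mathsf Tg\|_2^2\le k/(2k')\le\gamma^2/16$, so $\mathsf T\mathcal S$ is $\gamma/2$-separated.

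For $g$ uniform on $\mathcal S$ we have $\mathsf Tg\in\mathcal G(k')$. Hence $\Delta(\mathsf Tg;\ell_Ne^u)\le F(k')/u\le\gamma^2/64$ for some $u=O(k/\gamma^4)$. At least half of $\mathsf T\mathcal S$ is then at distance less than $\gamma/4$ from a codeword, and each codeword accounts for at most one such point. Thus $|\mathcal S|\le2\exp(\ell_Ne^u)$. □

### 3.3 Lipschitz Functions Outside Small Sets

The tribes construction [5] turns constant precision into precision relative to a small set.

**Lemma 3.3** *Let $0<\gamma<1$, $B\ge2$ and $e^{-B}\le\mu\le1$. Consider the $B$-Lipschitz functions $g:Q_m\to[0,1]$ with $U_m\{g>0\}\le\mu$.*

*(a) They can be partitioned into $\exp(e^{C_\gamma B}\log2m)$ parts of $L_1$ diameter at most $\gamma\mu$.*

*(b) Each has a set $J_g$ of at most $e^{C_\gamma B}$ coordinates such that $\|g-E_Jg\|_1\le\gamma\mu$ whenever $J\supseteq J_g$.*

**Proof:** Put $\gamma'=\gamma/20$. Let $\bar g$ be the average of $g$ over dyadic cells of side $2^{-s}$, where $B2^{-s}\le\gamma'\mu$ and $s=O_\gamma(B)$. Then $|g-\bar g|\le\gamma'\mu$. We regard $\bar g$ as a function of $N=ms$ binary digits.

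Digit $j$ of coordinate $i$ contributes at most $2^{-j}\|\partial_ig\|_1$ to the influence. Almost everywhere, $\sum_i|\partial_ig|$ is at most $B$, and it vanishes on $\{g=0\}$. Hence $\mathrm{Inf}(\bar g)\le B\mu$.

(a) Let $r=\lceil1/\mu\rceil$ and define $\Gamma_g=\prod_{i=1}^r\big(1-\bar g(x^{(i)})/4\big)$ on $\Omega_{rN}$. Then $\mathrm{Inf}(\Gamma_g)\le B$. Given $g$ and $g'$, let $a,a'$ be the squared norms of $1-\bar g/4$ and $1-\bar g'/4$, and let $b\ge1-\mu/2$ be their inner product. By convexity,
$$\|\Gamma_g-\Gamma_{g'}\|_2^2=a^r+a'^r-2b^r\ge rb^{r-1}(a+a'-2b)\ge\frac{\|\bar g-\bar g'\|_2^2}{32\mu}.$$
Partition the functions according to a cover of the $\Gamma_g$ of radius $\gamma'$, given by Lemma 3.2. Within a part, $\|g-g'\|_2\le14\gamma'\sqrt\mu$. Since $g-g'$ is supported on measure at most $2\mu$, we get $\|g-g'\|_1\le\gamma\mu$. The count follows from $\log(2rN)\le\log2m+O_\gamma(B)$.

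(b) Apply Lemma 2.1 to $\bar g$ with $t=B/\gamma'^2$ and $2^t\tau^{1/3}B=\gamma'^2$. Let $J_g$ consist of the coordinates that own the selected digits. For $J\supseteq J_g$ we obtain $\|g-E_Jg\|_2\le3\gamma'\sqrt\mu$. The function $g-E_Jg$ has mean zero and is positive only where $g>0$. Its $L_1$ norm is therefore at most $6\gamma'\mu$. □

**Theorem 3.1** *Let $0<\eta\le1/3$, and let $j$ be an integer with $0\le j\le1/\eta$. There is $\Phi\subseteq\mathrm{Lip}_m$ with $\log|\Phi|\le e^{C/\eta}\log2m$, each member depending on at most $e^{C/\eta}$ coordinates, such that every $f\in\mathrm{Lip}_m$ has some $\varphi\in\Phi$ with*
$$\int(|f-\varphi|-j\eta)_+\,dU_m\le3\eta\,2^{-j}.$$

**Proof:** We describe one correction. Fix $f_0\in\mathrm{Lip}_m$, $a\ge0$ and $\nu\in[e^{-2/\eta},1]$. Consider all $f\in\mathrm{Lip}_m$ with $\int(|f-f_0|-a)_+\le\nu$. We construct a family of $\exp(e^{C/\eta}\log2m)$ members of $\mathrm{Lip}_m$, each using at most $e^{C/\eta}$ coordinates beyond those of $f_0$. For each such $f$, the family will contain an $f_1$ with
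$$\int(|f-f_1|-a-\eta)_+\le\nu/2.\tag{3.9}$$

Let $f^*$ be the pointwise median of $f_0$, $f-a-\eta$ and $f+a+\eta$. It is 1-Lipschitz and lies between $f_0$ and $f$, so $f^*\in\mathrm{Lip}_m$. Also $|f-f^*|\le a+\eta$, and
$$f^*=f_0+\eta\sum_{i=1}^{\lceil1/\eta\rceil}(g_i^+-g_i^-),\qquad g_i^\pm=\min\Big\{1,\frac{(\pm(f-f_0)-a-i\eta)_+}{\eta}\Big\}.$$
Each layer $g_i^\pm$ is $(2/\eta)$-Lipschitz, and $\eta\sum_{i,\pm}U_m\{g_i^\pm>0\}\le\nu$. Let $\mu_i^\pm$ be the least integer power of two that is at least $\max(U_m\{g_i^\pm>0\},\nu/2)$. Then $\eta\sum\mu_i^\pm\le5\nu$.

Apply Lemma 3.3 to every layer, with $B=4/\eta$ and $\gamma=1/20$. Group the functions $f$ according to the numbers $\mu_i^\pm$ and the parts containing their layers. The number of groups is as required. In each group choose a representative $\tilde f$. Let $J$ consist of the coordinates of $f_0$ and the sets $J_g$ of all layers of $\tilde f$. Put $f_1=E_J\tilde f^*\in\mathrm{Lip}_m$. For every $f$ in the group,
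$$\|f^*-f_1\|_1\le2\gamma\eta\sum\mu_i^\pm\le\nu/2,$$
which proves (3.9).

Now start from $f_0=0$ and $\nu=1$. A correction with $a=0$ replaces the bound $\nu$ on the $L_1$ error by $\nu/2+\eta$. After $\lceil\log_2(1/\eta)\rceil$ corrections this bound lies in $[2\eta,3\eta]$. Then make $j$ further corrections with $a=0,\eta,\dots,(j-1)\eta$, halving $\nu$ each time. There are $O(1/\eta)$ corrections in all, and $\nu\ge e^{-2/\eta}$ throughout. □

### 3.4 Smooth Distributions

The following bounds do not involve the latent dimension.

**Theorem 3.2** *For $0<\epsilon\le1$ there is $\mathcal R\subseteq\mathcal P_K$ with $\log|\mathcal R|\le d^{CK/\epsilon}$ such that:*

*(a) every $P\in\mathcal P_K$ has some $R\in\mathcal R$ with $W(P,R)\le\epsilon$;*

*(b) for every $R\in\mathcal R$ there is $\mathcal N_R\subseteq\mathrm{Lip}_d$ with $\log|\mathcal N_R|\le e^{CK/\epsilon}\log d$ which, for every distribution $P$, is an $(\epsilon+2W(P,R))$-net of $\mathrm{Lip}_d$ in $L_1(P)$.*

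**Proof:** Put $j=\lceil\log_2d\rceil$ and $\eta=\epsilon/(2K(j+3))$. Given a $K$-Lipschitz $G:Q_m\to Q_d$, approximate each $G_i/K$ by some $\varphi_i$ from Theorem 3.1. Set $G_i'=\min(1,K\varphi_i)$. Then $G'$ is $K$-Lipschitz, and
$$E|G(Z)-G'(Z)|\le Kj\eta+K\sum_{i=1}^d\int(|G_i/K-\varphi_i|-j\eta)_+\le K(j+3)\eta=\epsilon/2 .$$
The map $G'$ depends on at most $m_0=\lceil de^{C/\eta}\rceil\le d^{CK/\epsilon}$ coordinates. Its law is therefore generated on $Q_{m_0}$.

Repeat the approximation with $m=m_0$, and let $\mathcal R$ consist of the laws of all the resulting maps. Then $\log|\mathcal R|\le de^{C/\eta}\log2m_0\le d^{CK/\epsilon}$. Statement (a) follows, and it passes to the closure because $\mathcal R$ is finite.

Let $R\in\mathcal R$ be generated by $G:Q_{m_0}\to Q_d$. For $f\in\mathrm{Lip}_d$ we have $(f\circ G)/K\in\mathrm{Lip}_{m_0}$. Theorem 3.1 with $j=0$ and $\eta=\epsilon/(6K)$ thus splits $\mathrm{Lip}_d$ into $\exp(e^{CK/\epsilon}\log d)$ parts of $L_1(R)$ diameter at most $\epsilon$. Choose one member of each. Statement (b) follows because $|f-f'|$ is 2-Lipschitz. □

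## 4 Function Estimation: Finite Sample Results

Estimators that use only the dyadic cell of the query, as in [21], cannot reach polynomial sample sizes. Even under $U_d$, a cell of side at most $1/2$ is empty with probability at least $1-n2^{-d}$. Our estimators are global.

### 4.1 Empirical Risk Minimization

Put $\kappa=\omega(\epsilon)/\epsilon\ge1$. Let $\hat f$ minimize $\sum_i|g(X_i)-f(X_i)|$ over
$$\mathcal N=\{\min(1,\kappa\varphi):\varphi\in\mathcal N_R,\ R\in\mathcal R\}.$$
This list depends only on $d,K,\omega$ and $\epsilon$. The first bound below holds for every distribution, with a penalty for its distance from $\mathcal P_K$.

**Theorem 4.1** *Let $0<\epsilon\le1$, $0<\delta<1$ and*
$$n\ge d^{CK/\epsilon}+C\epsilon^{-2}\log(1/\delta).\tag{4.1}$$
*For every distribution $P$ on $Q_d$ and every $f\in\mathcal F_\omega$, with probability at least $1-\delta$,*
$$I(\hat f)\le5\omega(\epsilon)+2\kappa\,W(P,\mathcal P_K).$$
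*If $P$ has density at most $A$ with respect to a member of $\mathcal P_K$, then also $I(\hat f)\le5A\omega(\epsilon)$.*

**Proof:** Let $f_0(x)=\inf_y(f(y)+\kappa|x-y|)$. By concavity $\omega(r)\le\omega(\epsilon)+\kappa r$, so $|f-f_0|\le\omega(\epsilon)$. Also $f_0/\kappa\in\mathrm{Lip}_d$. By Theorem 3.2, some member of $\mathcal N$ has error at most
$$\omega(\epsilon)+\kappa\big(3\epsilon+2W(P,\mathcal P_K)\big).$$
Under the density condition, some member has error at most $4A\omega(\epsilon)$. Since $\log|\mathcal N|\le d^{CK/\epsilon}$, Hoeffding's inequality shows that, with probability at least $1-\delta$, all empirical errors are within $\epsilon/2$ of the true ones. Finally, $\epsilon\le\omega(\epsilon)$. □

### 4.2 Estimating the Distribution

For each pair in $\mathcal R$, fix $\psi\in\mathrm{Lip}_d$ attaining its Wasserstein distance. Let $\|\cdot\|_\Psi$ be the largest absolute integral of these functions. Following Yatracos [23], let $\hat R\in\mathcal R$ minimize $\|R-P_n\|_\Psi$, where $P_n$ is the empirical distribution. The next theorem shows that the power of $d$ can be paid entirely in unlabeled points.

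**Theorem 4.2** *Given $n$ unlabeled points from any $P$, with $n$ as in (4.1), with probability at least $1-\delta$,*
$$W(\hat R,P)\le4\epsilon+3W(P,\mathcal P_K).$$
*If $P\in\mathcal P_K$ and $f\in\mathcal F_\omega$, then a further $e^{CK/\epsilon}\log d+C\epsilon^{-2}\log(1/\delta)$ labeled points yield error at most $11\omega(\epsilon)$ with probability at least $1-2\delta$. If $P$ is known, the unlabeled points are not needed.*

**Proof:** By Hoeffding's inequality, $\|P_n-P\|_\Psi\le\epsilon/2$ with probability at least $1-\delta$. Let $R\in\mathcal R$ be nearest to $P$. Then
$$W(\hat R,R)=\|\hat R-R\|_\Psi\le2\|P_n-R\|_\Psi\le\epsilon+2W(P,R),$$
and the first claim follows from Theorem 3.2(a). For the second, $\mathcal N_{\hat R}$ is a $9\epsilon$-net in $L_1(P)$. Repeat the proof of Theorem 4.1 with this net alone. When $P$ is known, use $R$ in place of $\hat R$. □

### 4.3 Lower Bounds

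Taking infima over all estimators based on $n$ observations, define
$$\mathcal E_n=\inf_{\hat f}\sup_{P\in\mathcal P_K,\,f\in\mathcal F_\omega}E\,I(\hat f),\qquad \mathcal W_n=\inf_{\hat P}\sup_{P\in\mathcal P_K}E\,W(\hat P,P).$$

Both lower bounds below come from one construction. The label is copied into $r$ coordinates, and each copy is masked by an entry of a large random table.

Fix integers $r,m\ge1$ and $0<\rho\le1/4$, and center all cubes at the origin. Let $u_0$ and $u_{ij}$, for $i\le r$ and $j\le m$, be independent and uniform on $[-\frac12,\frac12]$. Let $s_i:\Omega_m\to\{\pm1\}$ be independent uniformly random tables. Write $[t]_a$ for $t$ clipped to $[-a,a]$. The input has $r(m+1)$ coordinates,
$$x_{ij}=[Ku_{ij}]_\rho,\qquad v_i=u_0\,s_i(\sigma_i)\,\beta_i ,$$
where $\sigma_i$ is the sign pattern of $(x_{ij})_{j\le m}$ and $\beta_i=\min(\rho,\min_j|x_{ij}|)$. Any remaining coordinates are constant. On the whole input cube, and for $1\le p\le\infty$, define
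$$w_i=s_i(\sigma_i)[v_i]_{\beta_i},\qquad f_p=\big\|((w_i)_+)_{i\le r}\big\|_{\ell_p}.$$

If two inputs have different patterns $\sigma_i$, some coordinate changes sign, so $\beta_i+\beta_i'\le\max_j|x_{ij}-x_{ij}'|$. It follows that $s_i(\sigma_i)\beta_i$ and $w_i$ are 1-Lipschitz functions of block $i$ in the sup norm. Thus the generating map is $K$-Lipschitz in the sup norms, and $f_p$ is 1-Lipschitz in $\ell_p$. On generated inputs, $f_p=(u_0)_+\|\beta\|_{\ell_p}$.

Suppose that $2nr\le2^m$. With probability at least $1/2$, for every $i$, the pattern $\sigma_i$ of a test point differs from that of every sample point. This event depends only on the signs of the $u_{ij}$. When it occurs, negate the test point's $u_0$ and the $r$ table entries that it uses. This preserves the joint distribution, the labeled sample and the test input. It exchanges the test labels $0$ and $|u_0|\,\|\beta\|_{\ell_p}$. Hence every estimator satisfies, on average over the tables,
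$$E\,I(\hat f)\ge\tfrac1{16}E\|\beta\|_{\ell_p}.\tag{4.2}$$

**Theorem 4.3** *There is an absolute constant $d_0$ such that, for $d\ge d_0$, $2\le n\le e^{\sqrt d}$ and $\rho_n=\min\{1,K\log d/\log n\}$,*
$$c\,\omega(\rho_n)\le\mathcal E_n\le C\omega(\rho_n),\qquad c\rho_n\le\mathcal W_n\le C\rho_n .$$
*In particular, let $K=1$, $\mathcal F_\omega=\mathrm{Lip}_d$ and $d^{-1/3}\le\epsilon\le c$. Then the sample size for expected error $\epsilon$ is $d^{\Theta(1/\epsilon)}$ in both problems.*

**Proof:** For the upper bounds, take $\epsilon=\delta=C_1K\log d/\log n$ with $C_1$ large. If $\epsilon<1$, then (4.1) holds and Theorems 4.1 and 4.2 apply. Otherwise the bounds are trivial.

For the lower bounds take $p=\infty$ and
$$r=\lceil d^{1/3}\rceil,\qquad m=\lceil\log_22nr\rceil,\qquad\rho=\min\Big\{\frac14,\frac{K\log r}{4m}\Big\}.$$
For large $d$ we have $r(m+1)<d$ and $\rho\ge c\rho_n$. The events $\beta_i=\rho$ are independent, and each has probability
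$$(1-2\rho/K)^m\ge e^{-4\rho m/K}\ge1/r .$$
So $E\max_i\beta_i\ge\rho/2$, and (4.2) gives error at least $\rho/32$ for $f_\infty$. Since $0\le f_\infty\le\rho$, concavity gives $(\omega(\rho)/\rho)f_\infty\in\mathcal F_\omega$. Hence $\mathcal E_n\ge\omega(\rho)/32$.

The joint law of $(x,y)=(x,f_\infty(x))$ is also $K$-smooth, and it fits in dimension $d$. Given an estimate $\hat P$ of this law, choose a 1-Lipschitz $[0,1]$-valued $\hat f$ minimizing $\int|y-\hat f(x)|\,d\hat P$. The integrand is 2-Lipschitz, so $I(\hat f)$ is at most four times the Wasserstein error. Hence $\mathcal W_n\ge\rho/128$. The last statement follows by solving for $n$. □

The same construction singles out the sup norm.

**Theorem 4.4** *Let $1\le p<\infty$, $d\ge d_0(p)$ and $n\le\exp(d^{1/(p+1)}/4)$. Every estimator has expected error at least $1/256$ for some $[0,1]$-valued target that is 1-Lipschitz in $\ell_p$, under some image of a uniform cube by a map that is 2-Lipschitz in the $\ell_p$ norms.*

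**Proof:** Take $K=1$, $m=\lfloor(d/2)^{1/(p+1)}\rfloor$, $r=\lfloor m^p\rfloor$ and $\rho=1/(4m)$. Then $r(m+1)\le d$, and $2nr\le2^m$ for large $d$. We have
$$|v_i-v_i'|\le\tfrac12\max_j|u_{ij}-u_{ij}'|+\rho|u_0-u_0'|$$
and $r^{1/p}\rho\le1/4$, so the map is 2-Lipschitz in $\ell_p$. Each $\beta_i$ equals $\rho$ with probability at least $1/2$. Thus
$$E\|\beta\|_{\ell_p}\ge r^{1/p-1}E\|\beta\|_{\ell_1}\ge r^{1/p}\rho/2\ge1/16 .$$
Now apply (4.2). □

### 4.4 Computing the Estimates

Our estimators search lists that are exponentially long in $d$, and we do not claim that they are efficient. Under a standard cryptographic hypothesis [1], no efficient substitute exists. Pseudorandom generators were used against generative models in [8].

**Theorem 4.5** *Suppose that maps $\Gamma:\Omega_m\to\Omega_{4m}$, in which each output depends on at most a constant number $k$ of inputs, are pseudorandom against polynomial-size circuits. Then no learner running in time polynomial in $d$ has expected error at most $1/(400k)$ for all $d$, all $P\in\mathcal P_1$ and all $f\in\mathrm{Lip}_d$.*

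**Proof:** Let $d=4m$. A Hamming ball of radius $d/10$ has at most $2^{0.47d}$ points. By counting, there is $s\in\Omega_d$ such that $\Gamma(\sigma)$ and $s\Gamma(\sigma')$ always differ in more than $d/10$ places.

Let $u_0,\dots,u_m$ be uniform on $[-\frac12,\frac12]$, and let $\sigma$ be the signs of $u_1,\dots,u_m$. Give $x$ the sign pattern $s\Gamma(\sigma)$ if $u_0>0$, and $\Gamma(\sigma)$ otherwise. Let $|x_j|$ be the least of $|u_0|$ and the $|u_i|$ on which $\Gamma_j$ depends. As in Section 4.3, this map is 1-Lipschitz.

Let $\beta(x)$ be the $\lceil0.9d\rceil$-th largest $|x_j|$, and give $x$ the label $\beta(x)1_{u_0>0}$. If $x$ and $x'$ come from opposite signs of $u_0$, the choice of $s$ gives $|x-x'|\ge\beta(x)$. So the label is a 1-Lipschitz function of $x$, and it extends to the whole cube. By Markov's inequality, $\beta\ge1/(40k)$ with probability at least $1/4$.

The magnitudes $|u_i|$ are independent of $\sigma$, so labeled points can be simulated from outputs of $\Gamma$. Replace those outputs by uniform strings. Then the sign of the test point's $u_0$ is independent of everything the learner sees, and the error is at least $E\beta/2\ge1/(320k)$. By a hybrid argument, this replacement changes the error of a polynomial-time learner by $o(1)$. □

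## 5 Approximation to Neural Networks

The aim of [21] was to match the best network by using only its smoothness. Under a smooth input distribution this can be done with polynomially many samples, even for arbitrary labels. Let $\mathcal A_k$ consist of all networks, of any size, depth and weights, that compute $k$-Lipschitz functions $Q_d\to[0,1]$, where $k\ge1$.

**Theorem 5.1** *For $0<\epsilon\le1$ there is a finite list of logistic networks with one hidden layer, depending only on $d,K,k$ and $\epsilon$, with the following property. Let $(X,Y)$ have any law on $Q_d\times[0,1]$ whose first marginal is in $\mathcal P_K$. Let $\hat g$ minimize the empirical absolute error over the list, on a sample of size*
$$n\ge d^{CKk/\epsilon}+C\epsilon^{-2}\log(1/\delta).$$
*Then, with probability at least $1-\delta$,*
$$E|\hat g(X)-Y|\le\inf_{g\in\mathcal A_k}E|g(X)-Y|+\epsilon .$$

**Proof:** Apply Theorem 3.2 with accuracy $\epsilon/(8k)$. The functions $\min(1,k\varphi)$, with $\varphi\in\bigcup_R\mathcal N_R$, form a $(3\epsilon/8)$-net of $\mathcal A_k$ under every member of $\mathcal P_K$. Logistic networks with one hidden layer are uniformly dense in the continuous functions on $Q_d$ [9]. Replace each member of the net by such a network within $\epsilon/8$. By Hoeffding's inequality, all empirical errors on this list are within $\epsilon/4$ of their means with probability at least $1-\delta$. □

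## 6 Conclusions

We have shown that smoothness of the process generating the inputs can replace low intrinsic dimension in PAC learning. For sup-norm Lipschitz targets and unknown 1-smooth distributions:

- $d^{O(1/\epsilon)}$ samples suffice to learn both the function and the distribution, whatever the latent dimension;
- this exponent is optimal up to a constant factor for large $d$ and $d^{-1/3}\le\epsilon\le c$;
- only $2^{O(1/\epsilon)}\log d$ of the samples need labels; and
- the polynomial bound has no counterpart for 2-Lipschitz generators in any $\ell_p$ norm with $p<\infty$ and, under a cryptographic hypothesis, none for running time.

We have not determined the minimax rate for $n>e^{\sqrt d}$. It also remains to treat Gaussian latent noise, and to identify broad families of smooth distributions under which the estimates can be computed efficiently.
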